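# The Critical Width of Deep Belief Networks with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how narrow a deep belief network (DBN) can be if it must approximate every distribution on $n$ bits using parameters of bounded size. DBNs of width about $n$ have been known to be universal approximators since the work of Sutskever and Hinton (2008). The known constructions, however, suppress the noise of exponentially many layers by making the weights large.

We prove that for parameters bounded by a constant, the critical width is $n+n^{2/3}$, up to logarithmic factors in the second term. Below it, some distributions lie at total variation distance $1-o(1)$ from every network, whatever its depth. Above it, every distribution can be approximated with vanishing error. More generally, the critical excess width is $(n/\alpha)^{2/3}$ for any parameter bound $\alpha$ between $n^{-1/2+\gamma}$ and $n^{1-\gamma}$. The same quantity gives the worst-case Kullback–Leibler error at width exactly $n$.

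## I. Introduction

Generative models are a central tool of machine learning. Many of them produce a sample by passing a random state through a long sequence of simple stochastic layers. It is natural to ask which distributions can be reached in this way, and how much room the layers need.

We study this question for sigmoid belief networks [1] and *deep belief networks* (DBNs) [2]. Their units are binary, and each is sampled from a logistic function of the previous layer. Sutskever and Hinton [3] showed that DBNs of width $n+1$ can approximate every distribution on $n$ bits. Width $n$ also suffices [4, 5], and width below $n-1$ does not [7, 8]. The minimal width is therefore known to within one unit, provided that the weights may be arbitrarily large.

This proviso matters. A universal narrow network has exponentially many layers, and it must carry a sample through them although every unit is noisy. Merkh and Montúfar [8] quantified the error when the parameters are bounded by $\alpha$. Their guarantee at width $n$ becomes informative once $\alpha$ is of order $n^2$. As far as we know, it has remained open whether narrow networks are universal with weights of constant size and, if not, how wide they must be.

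This paper answers both questions, the second up to logarithmic factors in the excess width. The argument has two parts:

- Section IV studies how long bounded layers can preserve information. Proposition 7 shows that every such layer occasionally acts as a bottleneck. Proposition 9 constructs a layer whose failure probability has the same exponent, up to logarithmic factors.
- Section V turns these results into bounds on the width. Theorem 10 shows that universality breaks down below the critical width. Theorem 11 shows that it is recovered above it.

All proofs are deferred to Appendices A and B.

Our results are asymptotic and concern worst-case representation. They do not address training, or the approximation of distributions with special structure.

### A. Previews of the results

Suppose that all weights and biases lie in $[-1,1]$. Theorem 10 gives a constant $c>0$ such that, at width at most
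$$n+c\,n^{2/3}(\log n)^{-1/3},$$
some distribution on $n$ bits is almost singular to the output of every network of every depth. In particular, the architectures of [3–5] cease to be universal.

Theorem 11 gives a constant $C$ such that, at width
$$n+C\,n^{2/3}(\log n)^{2},$$
every distribution can be approximated with an error that decays faster than any power of $n$. A vanishing fraction of additional units thus removes the need for large weights.

## II. Preliminaries

Write $Q_W:=\{-1,1\}^W$ and $\sigma(z):=1/(1+e^{-z})$. Logarithms are natural unless a base is shown. Total variation distance is $\mathrm{TV}(p,p'):=\frac12\|p-p'\|_1$, and KL denotes Kullback–Leibler divergence.

### A. Deep belief networks

**Definition 1 (Layer).** A *layer* of width $W$, with *weights* $A\in\mathbb R^{W\times W}$ and *biases* $b\in\mathbb R^W$, is the Markov kernel on $Q_W$ given by
$$K(x,y):=\prod_{i=1}^W\sigma\big(y_i z_i(x)\big),\qquad z(x):=Ax+b .$$
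We call $z_i(x)$ the *logit* of unit $i$.

A unit has *margin* $\mu$ towards a value $s\in\{-1,1\}$ if $sz_i(x)\ge\mu$. It then *errs*, meaning that it takes the value $-s$, with probability at most $e^{-\mu}$. Units are independent given the previous layer. So if at most $k$ units each have margin $\mu\ge\log k$, then for every $a>0$,
$$\mathbb P(\text{at least $a$ of them err})\le (ke^{-\mu})^{a}. \tag{1}$$

**Definition 2 (Bounded DBN).** Let $W\ge n$ and $L\ge0$. Draw $(h_0,h')\in Q_W\times Q_W$ from a restricted Boltzmann machine, that is, with probability proportional to $\exp(h_0^\top A_0h'+b_0^\top h_0+b'^\top h')$. Obtain $h_1,\dots,h_L$ from $h_0$ by applying $L$ layers, and output the first $n$ coordinates of $h_L$. Let $\mathcal M(n,W,\alpha)$ be the set of output distributions, over all depths $L$, when every weight and bias lies in $[-\alpha,\alpha]$.

Narrower layers are included, since unused units can be disconnected. Sigmoid belief networks are the case $A_0=0$. Our construction has $A_0=0$, so all results apply to both models.

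**Remark 3.** Passing to $\{0,1\}$-valued units changes the weights by a constant factor and shifts the biases. Our bound on the biases refers to the symmetric convention. Theorem 10 holds, with the same proof, for biases as large as $2^n$.

### B. Universal approximation

**Definition 4 (Worst-case error).** Let
$$\mathcal E_{\mathrm{TV}}(n,W,\alpha):=\sup_{\pi}\ \inf_{p\in\mathcal M(n,W,\alpha)}\mathrm{TV}(\pi,p),$$
where $\pi$ ranges over all distributions on $Q_n$. Define $\mathcal E_{\mathrm{KL}}$ in the same way with $\mathrm{KL}(\pi\|p)$.

Bounded parameters leave some noise in the output layer, so these errors are positive for fixed $n$, $W$ and $\alpha$. We call a sequence of widths *universal* if $\mathcal E_{\mathrm{TV}}\to0$ as $n\to\infty$. The bound $\alpha$ may depend on $n$.

**Assumption 5.** For a fixed $\gamma\in(0,1/2]$, we have $n^{-1/2+\gamma}\le\alpha\le n^{1-\gamma}$.

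Every constant $\alpha>0$ satisfies this for large $n$, with $\gamma=1/4$ for instance. Under Assumption 5 we set
$$\rho:=(n/\alpha)^{2/3},\qquad \beta:=\alpha\sqrt\rho=n/\rho. \tag{2}$$
Both quantities lie between $n^{2\gamma/3}$ and $n^{1-2\gamma/3}$. The phrase "for large $n$" refers to a threshold that depends only on $\gamma$.

### C. Leakage

We measure how many inputs a kernel can keep apart as follows.

**Definition 6 (Leakage).** The *leakage* of a Markov kernel $K$ between finite sets is
$$\Lambda(K):=\sum_y\max_xK(x,y).$$

The identity on $Q_W$ has leakage $2^W$, and a kernel that ignores its input has leakage $1$. The logarithm of $\Lambda$ is the maximal leakage of [23].

## III. Related literature

### A. Universality of narrow belief networks

The construction of [3] has about $3\cdot2^n$ layers of width $n+1$, and moves probability to one target vector at a time. In 2010, Le Roux and Bengio [4] reduced the width to $n$ and the depth to about $2^n/n$. Montúfar and Ay [5] roughly halved that depth. Errors at smaller depths are bounded in [6], and deep Boltzmann machines are treated in [7]. Exact representation is the subject of the recent preprint [9].

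The closest result to ours is that of Merkh and Montúfar [8]. For a narrow network with $\{0,1\}$-valued units, no inputs, $n$ outputs and $U$ units in total, they bound the error by
$$1-\sigma\big(\alpha/(2n)\big)^U+2\sigma\big(-\alpha/(2n)\big).$$
Since $U$ is exponential in $n$, this requires $\alpha=\Omega(n^2)$. Their bound asks that no unit malfunctions. Our network corrects malfunctions as they occur, which permits constant or even vanishing $\alpha$. We know of no earlier lower bound on the excess width that depends on $\alpha$ and holds at every depth.

### B. Loss of information in noisy layers

Information flow through noisy circuits can be bounded by counting paths [10], or by percolation probabilities [11]. Related limits are known for noisy recurrent networks [12] and for broadcasting one bit through a layered graph [13].

Devlin and Sanders [14] study networks whose units or connections are removed at random. They bound the probability that a path crosses the network by the probability that no single layer is cut. Corollary 8 uses the same accounting of independent cuts. A complete cut, however, is too rare to obstruct universality at width $n$. We instead identify partial cuts, which remove only $d\ll W$ bits and occur far more often.

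### C. Reliable storage

Computing and storing with unreliable components goes back to von Neumann [15] and Taylor [16]. Our registers use von Neumann's restoration by majority. Associative memories with exponentially many robust states have been built from linear constraints [17] and from expander codes [18]. Here we need a code of rate $1-o(1)$, and the units that correct the errors count towards the width.

Our storage layer is a stochastic analogue of iterative hard thresholding [19], and its analysis uses the restricted isometry property [20]. We also use balancing by sign changes [21, 22], weighted reservoir sampling [26], and dithered quantisation [27].

## IV. Transmission through Bounded Layers

This section shows that, up to logarithmic factors in the exponent, a stack of bounded layers can retain all but $d$ of its bits for $\exp(\alpha d^{3/2})$ layers and no longer. Assumption 5 is not needed here.

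### A. Bottlenecks

**Proposition 7 (Partial cuts).** Let $K$ be a layer of width $W$ with weights in $[-\alpha,\alpha]$ and arbitrary biases. Let $d$ be an integer with $2\le d\le W/2$, and set
$$\kappa:=8\alpha\sqrt{d\log(4W)},\qquad q:=\tfrac12e^{-3\kappa d}.$$
If $\kappa\ge\log(2W)$, then there are Markov kernels $K^\circ$ and $K'$ such that
$$K=qK^\circ+(1-q)K',\qquad\Lambda(K^\circ)\le2^{W-d+1}.$$

The proof separates two kinds of input. If at least $d$ logits are of order $\kappa$ or smaller, then noise can erase those $d$ units. Otherwise, almost all logits are large, and we show that bounded weights can produce only few sign patterns of this kind.

The probability $q$ does not depend on the input. Cuts in different layers can therefore be sampled independently, which gives the following bound.

**Corollary 8.** If $K_1,\dots,K_M$ satisfy the conditions of Proposition 7, then
$$\Lambda(K_1\cdots K_M)\le2^{W-d+1}+(1-q)^M2^W.$$

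### B. Storage

The next result shows that the power $3/2$ is attained. In it, $\rho$ is a free parameter, and distance means Hamming distance.

**Proposition 9 (Self-correcting layer).** There is an absolute constant $C_0\ge100$ with the following property. Let $\alpha>0$, $\rho\ge1$ and $N\ge2$ satisfy $\beta:=\alpha\sqrt\rho\ge4\log N$. Let $m$ be an integer with $C_0\rho\log N\le m\le N/3$, and put $t:=\lceil16\rho\rceil$.

Then there exist a set $S\subseteq Q_N$ with $|S|\ge2^NN^{-4m}$, a symmetric matrix $A\in[-\alpha,\alpha]^{N\times N}$ with zero diagonal, and a vector $b$ with $\|b\|_\infty\le\beta\sqrt m$, such that the following holds. For every $c\in S$ and every $x\in Q_N$ at distance $w\le t$ from $c$:

i. All but at most $w/2$ indices $i$ satisfy $|(Ax+b)_i-\beta c_i|\le\beta/4$.

ii. The layer with logits $Ax+b$ outputs a point within distance $t$ of $c$ with probability at least $1-\exp(-2\alpha\rho^{3/2})$.

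We call the elements of $S$ *codewords*. The biases in Proposition 9 may exceed $\alpha$. In Theorem 11 they are supplied through bounded weights by a small group of extra units.

## V. Breakdown and Recovery of Universality

A generic distribution on $Q_n$ needs exponentially many layers to describe it. Those layers can influence the output only if about $n$ bits survive the passage through the later ones. Section IV suggests that this requires an excess width $d$ with $\alpha d^{3/2}\approx n$, that is, $d\approx\rho$. We now prove this in both directions.

### A. Breakdown below the critical width

**Theorem 10.** Suppose that Assumption 5 holds, and let $d:=\lfloor\rho/(30(\log n)^{1/3})\rfloor$. For large $n$ and every $W$ with $n\le W\le n+d/2$,
$$\mathcal E_{\mathrm{TV}}(n,W,\alpha)\ge1-5\cdot2^{-d/32}.$$

The proof shows that everything before the last $2^{n/2}$ layers can be replaced by a list of far fewer than $2^n$ states. There are too few such lists to approximate a randomly chosen target.

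### B. Recovery above the critical width

**Theorem 11.** There is an absolute constant $C$ such that, under Assumption 5, for large $n$ and every $W\ge n+C\rho(\log n)^2$,
$$\mathcal E_{\mathrm{TV}}(n,W,\alpha)\le\exp(-n^{\gamma/11}).$$
This error is achieved by sigmoid belief networks of depth $O(n^22^n)$.

The network stores one codeword of Proposition 9. It runs through the support of the target, and for each point tosses a coin to decide whether to overwrite the stored codeword. Finally, it decodes the codeword in place, using polynomially many layers.

### C. The case of width $n$

The two theorems also quantify how far the classical architecture falls short.

**Corollary 12.** There are absolute constants $c',C'>0$ such that, under Assumption 5 and for large $n$,
$$c'\rho(\log n)^{-1/3}\le\mathcal E_{\mathrm{KL}}(n,n,\alpha)\le C'\rho(\log n)^2.$$

With constant $\alpha$ and unlimited depth, the worst-case divergence at width $n$ is thus $n^{2/3+o(1)}$. With unbounded weights it is zero.

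### D. Discussion

*Spare units serve two purposes.* In Proposition 9, a redundancy of about $\rho$ bits raises the margins from $\alpha$ to $\alpha\sqrt\rho$. It also allows about $\rho$ simultaneous errors to be corrected. The exponent of the failure probability is the product of these two gains. Proposition 7 shows that no choice of weights improves this product by more than logarithmic factors.

*Small weights suffice.* Theorem 11 gives width $n+o(n)$ even when $\alpha=n^{-1/2+\gamma}$. This is only slightly above the scale $n^{-1/2}$ at which weights are commonly initialised.

*The storage layer is an associative memory.* Iterating the layer of Proposition 9 gives a symmetric recurrent network without hidden units or self-connections. Take $\alpha=1$ and $\rho=N^{2/3}$. The network then stores $2^{N-o(N)}$ patterns, and keeps each recoverable for $2^N$ steps with high probability.

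## VI. Conclusion

We located the width at which DBNs with parameters bounded by $\alpha$ become universal. It exceeds the number of output bits by $(n/\alpha)^{2/3}$, up to logarithmic factors. Narrower networks lose too much information at rare bottlenecks, while slightly wider ones can correct their own noise.

Two questions remain. Our bounds on the excess width differ by a factor of order $(\log n)^{7/3}$, and we do not know the correct power of the logarithm. The lower bound also relies on the layers being directed, so the critical width of deep Boltzmann machines with bounded weights may be different.

## Appendix A: Auxiliary lemmas

The first lemma applies the Gaussian proof of the dual Sudakov inequality [25] on small subcubes.

**Lemma 13.** Let $z(x)=Ax+b$, $d$ and $\kappa$ be as in Proposition 7. There is a set $Z\subset\mathbb R^W$ with $|Z|\le2^{W-d}$ such that every $z(x)$, $x\in Q_W$, is within $\kappa$ of a point of $Z$ in the maximum norm.

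*Proof.* Let $A'$ consist of the first $2d$ columns of $A$, and let $V:=\{v\in\mathbb R^{2d}:\|A'v\|_\infty\le\kappa/2\}$. Let $g\sim\mathcal N(0,4I_{2d})$. Each coordinate of $A'g$ has variance at most $8d\alpha^2$, so
$$\mathbb P(g\notin V)\le2W\exp\big(-\kappa^2/(64d\alpha^2)\big)=\tfrac12.$$
Because $V=-V$, every $x\in Q_{2d}$ satisfies
$$\mathbb P(g\in x+V)=e^{-d/4}\,\mathbb E\big[\mathbf 1_V(g)\cosh(\langle x,g\rangle/4)\big]\ge\tfrac12e^{-d/4}.$$

Choose a maximal set $X\subseteq Q_{2d}$ whose distinct elements satisfy $\|A'(x-x')\|_\infty>\kappa$. The sets $x+V$, $x\in X$, are disjoint. Hence $|X|\le2e^{d/4}\le2^d$. By maximality, $Z:=z(X\times Q_{W-2d})$ has the required property. ∎

The next lemma collects standard facts. Its second part is a soft covering bound of the kind used in [24].

**Lemma 14.**

i. The map $\Lambda$ is convex, and $\Lambda(KK')\le\min\{\Lambda(K),\Lambda(K')\}$.

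ii. For every distribution $\mu$, kernel $K$ and $J\in\mathbb N$, some average $\hat\mu$ of $J$ point masses satisfies $\|\mu K-\hat\mu K\|_1\le\sqrt{\Lambda(K)/J}$.

*Proof.* Convexity holds because $\Lambda$ is a sum of maxima of linear functions. The entry $(KK')(x,u)$ is at most $\max_yK'(y,u)$, and also at most $\sum_y\max_{x'}K(x',y)K'(y,u)$. Summing over $u$ proves i.

For ii, let $\hat\mu$ be the empirical measure of $J$ independent samples from $\mu$. Then $(\hat\mu K)(y)$ has mean $(\mu K)(y)$ and variance at most $(\mu K)(y)\max_xK(x,y)/J$. The Cauchy–Schwarz inequality gives $\mathbb E\|\mu K-\hat\mu K\|_1\le\sqrt{\Lambda(K)/J}$. ∎

The following lemma supplies the code.

**Lemma 15.** Let $\Phi\in\{-1,1\}^{m\times N}$ with $1\le m\le N/3$. There is a vector $y$ with $\|y\|_2\le m$ such that at least $2^NN^{-4m}$ points $x\in Q_N$ satisfy $\Phi x=y$.

*Proof.* The Hobby–Rice theorem [21] states that for integrable functions $f_1,\dots,f_m$ on an interval, there is a $\{-1,1\}$-valued step function $g$ with at most $m$ sign changes such that $\int gf_a=0$ for every $a$.

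Fix $u\in Q_N$, and apply the theorem on $[0,N]$ with $f_a:=\Phi_{aj}u_j$ on $(j-1,j)$. Let $\bar g_j$ be the average of $g$ on this cell, and let $\Phi_j$ be the $j$th column of $\Phi$. Then $\sum_j\bar g_ju_j\Phi_j=0$, and at most $m$ of the $\bar g_j$ differ from $\pm1$.

Round the $\bar g_j$ independently to signs $g_j$ with mean $\bar g_j$. Since $\|\Phi_j\|_2^2=m$, we have $\mathbb E\|\sum_jg_ju_j\Phi_j\|_2^2\le m^2$. Some rounding therefore gives a point $x:=(g_ju_j)_j$ with $\|\Phi x\|_2\le m$.

The sequence $(g_j)$ changes sign at most $2m$ times, and there are at most $2N^{2m}$ such sequences. As $x$ and $(g_j)$ determine $u$, at least $2^N/(2N^{2m})$ points $x$ satisfy $\|\Phi x\|_2\le m$. On these points, $\Phi x$ takes at most $(2m+1)^m\le N^m$ values. Let $y$ be the most frequent one. ∎

The last lemma uses pairwise independent hashing to map any large code onto most of the target.

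**Lemma 16.** Let $S\subseteq Q_n\times Q_B$ be nonempty, and let $\pi$ be a distribution on $Q_n$. There are signs $\varepsilon_j$ and sets $\Gamma_j\subseteq\{1,\dots,B\}$ such that the map
$$D(x,s)_j:=\varepsilon_jx_j\prod_{a\in\Gamma_j}s_a,\qquad j=1,\dots,n,$$
satisfies $\pi(D(S))\ge1-2^n/|S|$.

*Proof.* Choose all $\varepsilon_j$ and $\Gamma_j$ independently and uniformly, and fix $u\in Q_n$. For each $s$, let $x(s)$ be the unique solution of $D(x,s)=u$. The points $x(s)$ are uniform and pairwise independent.

The number of $s$ with $(x(s),s)\in S$ thus has mean $|S|/2^n$, and its variance is at most its mean. By Chebyshev's inequality, $\mathbb P(u\notin D(S))\le2^n/|S|$. Averaging over $u\sim\pi$ proves the claim. ∎

## Appendix B: Remaining proofs

### Proof of Proposition 7

For each $x$, use Lemma 13 to choose $\zeta(x)\in Z$ with $\|z(x)-\zeta(x)\|_\infty\le\kappa$. Call unit $i$ *soft* at $x$ if $|\zeta_i(x)|\le2\kappa$.

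A soft unit has $|z_i(x)|\le3\kappa$, so it takes each value with probability at least $\frac12e^{-3\kappa}$. Every other unit has margin $\kappa$ towards $\operatorname{sign}\zeta_i(x)$. Define $K^\circ(x,\cdot)$ by cases.

- Suppose that at least $d$ units are soft. Make the first $d$ of them uniform, and sample all other units as under $K$. Then $K(x,y)\ge e^{-3\kappa d}K^\circ(x,y)$ and $K^\circ(x,y)\le2^{-d}$.
- Suppose that fewer than $d$ units are soft. Make these uniform, and set every other unit $i$ to $\operatorname{sign}\zeta_i(x)$. Under $K$, the other units all take those values with probability at least $1-We^{-\kappa}\ge\frac12$. Hence $K(x,y)\ge qK^\circ(x,y)$. In this case $K^\circ(x,\cdot)$ depends only on $\zeta(x)$.

It follows that $K':=(K-qK^\circ)/(1-q)$ is a Markov kernel.

Rows of the first type contribute at most $2^W2^{-d}$ to $\Lambda(K^\circ)$. There are at most $|Z|\le2^{W-d}$ distinct rows of the second type, and each contributes at most $1$. ∎

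### Proof of Corollary 8

Write $K_\ell=qK_\ell^\circ+(1-q)K_\ell'$ and expand the product. The term $K_1'\cdots K_M'$ has coefficient $(1-q)^M$ and leakage at most $2^W$. Every other term contains some $K_\ell^\circ$, and so has leakage at most $2^{W-d+1}$ by Lemma 14.i. Convexity of $\Lambda$ completes the proof. ∎

### Proof of Proposition 9

Let $\Phi\in\{-1,1\}^{m\times N}$ have independent uniform entries. Put $G:=I-\Phi^\top\Phi/m$, which is symmetric with zero diagonal.

We use [20, Theorem 5.2] in the following form. There are absolute constants $c_1,c_2>0$ such that, if $k\log N\le c_1m$, then with probability at least $1-2e^{-c_2m}$ every principal submatrix of $G$ of order at most $k$ has operator norm at most $1/12$. For $C_0$ large enough, this applies with $k=2t$.

Hoeffding's inequality also gives $\mathbb P(|G_{ij}|>\rho^{-1/2})\le2e^{-m/(2\rho)}\le2N^{-50}$. We may therefore fix $\Phi$ such that:

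- every entry of $G$ has absolute value at most $\rho^{-1/2}$;
- every submatrix of $G$ with at most $t$ rows and at most $t$ columns has operator norm at most $1/12$.

Take $y$ from Lemma 15, and define
$$S:=\{c\in Q_N:\Phi c=y\},\qquad A:=\beta G,\qquad b:=\beta\Phi^\top y/m.$$
The bounds on $|S|$ and $A$ are immediate, and $\|b\|_\infty\le\beta\sqrt m$ by Cauchy–Schwarz. For $c\in S$,
$$Ax+b=\beta c+\beta G(x-c).$$

The vector $x-c$ has $w$ nonzero entries and squared norm $4w$. Suppose that $\lfloor w/2\rfloor+1$ indices had $|(G(x-c))_i|>1/4$. Restricting $G$ to these rows would give $w/32<4w/144$, which is impossible. This proves i.

By i, all but at most $t/2$ units have margin at least $\beta/2$ towards $c$. For the output to be at distance more than $t$, at least $t/2$ of these must err. By (1), this has probability at most
$$(Ne^{-\beta/2})^{t/2}\le e^{-\beta t/8}\le e^{-2\alpha\rho^{3/2}}. \tag{3}$$
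This proves ii. ∎

### Proof of Theorem 10

By (2), $d$ and $\alpha\sqrt d$ grow at least as fast as a positive power of $n$, while $d=o(n)$. The conditions of Proposition 7 therefore hold for large $n$. Moreover, $\log(4W)\le2\log n$, and so
$$3\kappa d=24\alpha d^{3/2}\sqrt{\log(4W)}\le\frac{24\sqrt2}{30^{3/2}}\,n\le\frac n4.$$
Let $M:=\lceil W/q\rceil$, so that $M\le2^{n/2}$ and $(1-q)^M2^W\le1$. By Corollary 8, every product of $M$ layers has leakage at most $2^{W-d+2}\le2^{n-d/2+2}$.

We first cover $\mathcal M(n,W,\alpha)$ by a small set. Let $\delta:=2^{-d/8}$ and $J:=\lceil2^{n-d/4+2}\rceil$.

If a network has depth $L\ge M$, apply Lemma 14.ii to the law of $h_{L-M}$ and the last $M$ layers. This replaces the law of $h_{L-M}$ by an average of $J$ point masses, at a cost of at most $\delta/2$ in total variation at the output. There are at most $2^{WJ}$ such averages. If $L<M$, keep the whole network.

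In either case, $O(MW^2)$ parameters remain. Round each to a multiple of $4^{-n}$. This changes the log-probability of every trajectory by $O(MW^24^{-n})$, and hence changes the output law by at most $\delta/2$. Each rounded parameter takes one of $e^{O(n)}$ values.

Every member of $\mathcal M(n,W,\alpha)$ is thus within total variation distance $\delta$ of a set $\mathcal N$ of distributions with
$$\log|\mathcal N|\le WJ+O(nMW^2)\le2^{n-d/5}. \tag{4}$$

Next, we choose the target. Let $\eta:=2^{-d/32}$, and let $\pi$ be the empirical measure of $J':=\lceil\eta^22^n\rceil$ independent uniform points of $Q_n$.

For $p\in\mathcal N$, the set $H_p:=\{u:p(u)>2^{-n}/\eta\}$ has at most $\eta2^n$ elements. A Chernoff bound gives
$$\mathbb P\big(\pi(H_p)>2\eta\big)\le e^{-\eta J'/3}\le\exp\big(-2^{n-3d/32}/3\big).$$
By (4) and a union bound, some $\pi$ satisfies $\pi(H_p)\le2\eta$ for every $p\in\mathcal N$. For this $\pi$,
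$$1-\mathrm{TV}(\pi,p)=\sum_u\min\{\pi(u),p(u)\}\le2\eta+J'2^{-n}/\eta\le4\eta.$$
Its distance from every member of $\mathcal M(n,W,\alpha)$ is therefore at least $1-4\eta-\delta\ge1-5\eta$. ∎

### Proof of Theorem 11

Fix a target $\pi$. Throughout, $n$ is large, and $\rho,\beta$ are as in (2).

**Step 1: The code.** Let $m$ be the smallest odd integer with $m\ge C_0\rho\log(2n)$. Put
$$B:=\lceil5m\log_2(2n)\rceil,\qquad N:=n+B.$$
Then $B=O(\rho\log^2n)=o(n)$, so $N+2\le2n$ and Proposition 9 applies. Let $S,A,b,t$ be the objects that it provides.

Since $|S|/2^n\ge(2n)^m$, Lemma 16 gives a map $D$ with $\pi(D(S))\ge1-(2n)^{-m}$. Condition $\pi$ on $D(S)$, and choose one preimage in $S$ for each point of the support. This yields a distribution $\nu$ on at most $2^n$ codewords $c_1,c_2,\dots$, with positive masses $\nu_1,\nu_2,\dots$. The image of $\nu$ under $D$ is within $(2n)^{-m}$ of $\pi$.

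Each layer contains $N$ *memory* units, two *scratch* units, and three *registers* of $m$ units each. Further units are added in Step 6. Units not in use receive logit zero.

**Step 2: Registers.** The *reading* of a register is the average of its units. The three registers are the *reference*, the *coin* and the *accumulator*, with readings $r$, $\xi$ and $v$.

A register *holds* $s\in\{-1,1\}$ if at most $\sqrt m/16$ of its units differ from $s$. Its reading is then within $1/(8\sqrt m)$ of $s$.

To update a register, we give each of its units the logit $\alpha m$ times a signed sum of one or three distinct readings. This uses weights in $\{0,\pm\alpha\}$. If the registers being read hold values, each unit has margin $\alpha m/2$ towards the sign of the corresponding sum of values. By (1), the updated register fails to hold this sign with probability at most
$$(me^{-\alpha m/2})^{\sqrt m/16}\le e^{-\alpha m^{3/2}/64}\le e^{-2n}. \tag{5}$$

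Unless stated otherwise, each register is updated from its own reading. If that reading has absolute value at least $1/(2\sqrt m)$, then every unit has margin $\alpha\sqrt m/2\ge\beta$ towards its sign. In that case,
$$\mathbb P(\text{all units take this sign in the next layer})\ge1-me^{-\beta}. \tag{6}$$

In $h_0$, give the reference units bias $\alpha$ and set all other parameters to zero. With $\bar\alpha:=\min\{\alpha,1\}$, these units are independent with mean $\tanh\alpha\ge3\bar\alpha/4$. Also, $\bar\alpha^2m\ge\min\{\beta^2,\rho\}\ge n^{2\gamma/3}$.

Hoeffding's inequality gives $r\ge\bar\alpha/2\ge1/(2\sqrt m)$, except with probability $\exp(-n^{2\gamma/3}/32)$. The reference then holds $+1$ from the next layer onwards, up to the failure probabilities in (5) and (6). Until decoding begins, the scratch units receive the same logit as the reference units.

**Step 3: Coins.** To make a *toss*, give the coin register logit zero for one layer, and then update it from its own reading for $20n$ layers. The outcome is the sign of the final reading, which is nonzero because $m$ is odd. These dynamics are symmetric under a global sign change and start afresh at each toss. The outcomes are therefore independent and exactly fair.

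Given any state of the register, its units in the next layer are independent and identically distributed. By comparison with fair signs and the central limit theorem, their reading has absolute value at least $1/(2\sqrt m)$ with probability at least $1/4$. By (6), each pair of layers thus ends unanimously with conditional probability at least $1/5$. By (5), the register holds the outcome at the end of the toss, except with probability
$$(4/5)^{10n}+20ne^{-2n}=O(ne^{-2n}).$$

Now let $p=\sum_{j=1}^{2n}p_j2^{-j}$ with $p_j\in\{0,1\}$. Set the accumulator to $-1$ by updating it from $-r$. For $j=2n,\dots,1$, make a toss and update the accumulator from $v+\xi+(2p_j-1)r$.

In the absence of failures, each update changes the probability $P$ of the value $+1$ to $(P+p_j)/2$. The intended final value is therefore $+1$ with probability $p$. Any probability can be approximated in this way to within $4^{-n}$, using $O(n^2)$ layers.

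**Step 4: Sampling a codeword.** Once the reference holds $+1$, initialise the memory with logits $\beta rc_1$. Afterwards, with $x$ denoting the memory in the previous layer, use one of the logit vectors
$$\text{hold: }\ Ax+rb,\qquad\qquad\text{write $c'$: }\ Ax+rb+\beta(r+v)c'.$$
The weights from the registers are at most $\beta(\sqrt m+1)/m\le\alpha$ in absolute value.

Suppose that $x$ is within distance $t$ of a codeword $c$, that the reference holds $+1$, and that the accumulator holds a value. Replacing $r$ and $v$ by the held values changes each logit by at most $\beta(\sqrt m+2)/(8\sqrt m)\le\beta/4$. By Proposition 9.i, all but at most $t/2$ logits are then within $\beta/2$ of

- $\beta c_i$, in a hold layer, or in a write layer when the accumulator holds $-1$;
- $\beta c_i+2\beta c_i'$, in a write layer when the accumulator holds $+1$.

These units have margin $\beta/2$ towards $c$ in the first case, and towards $c'$ in the second. By (3), the new memory is within distance $t$ of that codeword, except with probability $e^{-2n}$. The same bound covers the initialisation.

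For $j=2,3,\dots$, use Step 3 to make the accumulator $+1$ with probability $\nu_j/(\nu_1+\dots+\nu_j)$, while holding the memory. Then apply one layer that writes $c_j$.

Let $c$ be the final codeword prescribed by the tosses. With exact probabilities, induction on $j$ shows that $c\sim\nu$. Rounding the probabilities changes this law by at most $2^{-n}$. The procedure takes $O(n^22^n)$ layers, so the failures in (3), (5) and Step 3 have total probability $O(n^22^ne^{-2n})\le e^{-n}$.

Finally, append $n$ hold layers. Except with probability $O(n^2e^{-\beta/2})$, no memory, scratch or reference unit with margin $\beta/2$ errs in these layers. By Proposition 9.i, the distance from the memory to $c$ then at least halves at each layer. We arrive at a layer in which the memory equals $c$, and all scratch and reference units equal $+1$. Number this layer $-1$.

**Step 5: The decoding program.** Call the memory and scratch units together the *data*. A *gate* overwrites one data bit by $\operatorname{sign}(\pm x_i\pm x_{i'}\pm1)$, where $i=i'$ is allowed.

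Negating a bit takes one gate. Replacing $x_j$ by $x_jx_i$ takes three gates, using the scratch bits $s$ and $s'$:
$$s\leftarrow\operatorname{sign}(x_j+x_i-1),\qquad s'\leftarrow\operatorname{sign}(-x_j-x_i-1),\qquad x_j\leftarrow\operatorname{sign}(s+s'+1).$$
A fixed program of $T\le3nB+n\le n^2$ gates therefore places $D(c)$ in the first $n$ bits.

Let $x^0:=(c,1,1),x^1,\dots,x^T$ be the successive states of this program. Let $j_\tau$ be the bit written at step $\tau$, and let $j_0$ be a scratch bit.

Put $\lambda:=n^{\gamma/10}$. If $\alpha\ge2\lambda$, use one layer per gate. Give each unchanged bit the logit $\lambda x_i$, and the written bit the logit $\lambda(\pm x_i\pm x_{i'}\pm1)$. Every data unit has margin $\lambda$, so the program fails with probability $O(n^3e^{-\lambda})$.

**Step 6: Decoding with small weights.** Suppose now that $\alpha<2\lambda$. We obtain margin $\lambda$ by letting each layer carry a coarse linear sketch of its data. Set
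$$\Delta:=2\lambda/\alpha,\qquad k:=\lceil32\lambda\Delta^2\rceil,\qquad R:=2\sqrt{n\lambda},\qquad H:=\lceil R/\Delta\rceil+2.$$
Assumption 5 gives $1<\Delta\le R$. Since $m\ge(n/(2\lambda))^{2/3}$ and $\lambda\le n^{1/20}$, we also have $5R\le m$.

In this step, every constant term of a logit is implemented as a multiple of $r$. This is exact when all reference units equal $+1$. It respects the weight bound when the constant is at most $\alpha m$ in absolute value.

*The sketch.* Independently for each layer $\tau=0,\dots,T$, draw a $k\times(N+2)$ matrix $\Psi$ of uniform signs, and set its column $j_\tau$ to zero. Draw also independent uniform offsets $U_1,\dots,U_k\in[0,1)$.

For $1\le a\le k$ and $-H\le l\le H$, layer $\tau$ has a unit $\theta_{a,l}$ with logit
$$\alpha\big(y_a-(l+U_a)\Delta\big),$$
where $y$ is $\Psi$ times the data of layer $\tau-1$. The weights from the data lie in $\{0,\pm\alpha\}$, and the constant is at most $\alpha(H+1)\Delta\le5\alpha R\le\alpha m$. If the data of layer $\tau-1$ are correct, then $y=\Psi x^\tau$, because column $j_\tau$ vanishes.

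*The estimates.* With $x$ denoting the data of layer $\tau$, define
$$\hat y_a:=\Delta\Big(U_a+\frac12\sum_l\theta_{a,l}\Big),\qquad\hat x_i:=x_i+\frac1k\sum_a\Psi_{ai}\big(\hat y_a-(\Psi x)_a\big)\quad(i\ne j_\tau),$$
and let $\hat x_{j_\tau}:=\xi$. Each $\hat x_i$ is an affine function of layer $\tau$. For $i\neq j_\tau$, its coefficient on $x_i$ is zero.

*The update.* In layer $\tau+1$, give each unchanged data bit the logit $2\lambda\hat x_i$. Give the written bit, and every unit of the coin register, the logit $2\lambda(\pm\hat x_i\pm\hat x_{i'}\pm1)$ prescribed by the gate. In layer $0$, produce the data by one more hold layer, and update the coin register from $r$.

Call layer $\tau$ *good* if:

- its data equal $x^\tau$;
- all reference units equal $+1$, and all coin units equal $x^\tau_{j_\tau}$;
- $|\hat x_i-x_i^\tau|\le1/4$ for every $i$.

Condition on a past in which layer $\tau-1$ is good or, for $\tau=0$, is as described at the end of Step 4. All data, reference and coin units of layer $\tau$ then have margin $\lambda$ towards their intended values. It remains to check the estimates. Note that $\Psi$ and the $U_a$ are independent of this past.

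*Accuracy.* Hoeffding's inequality gives $|y_a|\le R$, except with probability $2e^{-\lambda}$. Write
$$y_a/\Delta-U_a=l_a+f_a,\qquad l_a\in\mathbb Z,\quad f_a\in[-\tfrac12,\tfrac12).$$
If $|y_a|\le R$, then $|l_a|\le H$. The unit $\theta_{a,l}$ has logit $2\lambda(l_a+f_a-l)$. For $l\ne l_a$, it therefore has margin $\lambda$ towards $\operatorname{sign}(l_a-l)$. If none of these units errs, then $\sum_l\theta_{a,l}=2l_a+\theta_{a,l_a}$, and
$$\hat y_a-y_a=E_a:=\Delta\big(\tfrac12\theta_{a,l_a}-f_a\big).$$
When $|l_a|>H$, define $E_a$ by the same formula using an auxiliary unit with logit $2\lambda f_a$.

Given $\Psi$, the $f_a$ are independent and uniform on $[-\frac12,\frac12)$, and $\theta_{a,l_a}$ has logit $2\lambda f_a$. The $E_a$ are thus independent, symmetric, and bounded by $\Delta$. By Hoeffding's inequality,
$$\mathbb P\Big(\Big|\frac1k\sum_a\Psi_{ai}E_a\Big|>\frac14\Big)\le2e^{-k/(32\Delta^2)}\le2e^{-\lambda}.$$
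A union bound over units and layers shows that all layers are good, except with probability $n^{O(1)}e^{-\lambda}$. This probability is averaged over the matrices and offsets.

*Size of the weights.* For $i\ne j$, Hoeffding's inequality also gives
$$\Big|\frac1k\sum_a\Psi_{ai}\Psi_{aj}\Big|\le\frac1{4\Delta}, \tag{7}$$
except with probability $2e^{-\lambda}$. Hence (7) holds for all pairs and all layers with probability at least $1/2$. Fix matrices and offsets that satisfy (7) and whose failure probability is at most twice the average.

Each logit in the update is $2\lambda$ times a signed sum of at most two estimates and possibly a constant $\pm1$. Its weights are therefore at most

- $4\lambda/(4\Delta)=\alpha/2$ on the data, by (7);
- $4\lambda\Delta/(2k)\le\alpha$ on the sketch units;
- $4\lambda/m\le\alpha$ on the coin register.

Its constant term is at most $2\lambda(2\Delta+1)\le12\lambda^2/\alpha\le\alpha m$, because $\alpha^2m\ge\beta^2\ge12\lambda^2$. All parameters thus lie in $[-\alpha,\alpha]$.

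**Step 7: Totals.** By (2), $\sqrt n/\alpha=\rho/\sqrt\beta$. The number of sketch units is therefore
$$k(2H+1)=O(\lambda\Delta R)=O\big(\lambda^{5/2}\rho/\sqrt\beta\big)=o(\rho),$$
since $\lambda^{5/2}=n^{\gamma/4}$ and $\sqrt\beta\ge n^{\gamma/3}$. The width is $N+2+3m+o(\rho)=n+O(\rho\log^2n)$, and the depth is $O(n^22^n)$.

Outside the failure events, the output equals $D(c)$. Its total variation distance from $\pi$ is thus at most
$$(2n)^{-m}+2^{-n}+e^{-n}+e^{-n^{2\gamma/3}/32}+n^{O(1)}\big(e^{-\beta/2}+e^{-\lambda}\big)\le\exp(-n^{\gamma/11}).\qquad∎$$

### Proof of Corollary 12

The Bretagnolle–Huber inequality [28] states that $1-\mathrm{TV}(\pi,p)\ge\frac12e^{-\mathrm{KL}(\pi\|p)}$. Together with Theorem 10, it gives
$$\mathcal E_{\mathrm{KL}}(n,n,\alpha)\ge\tfrac{d}{32}\log2-\log10,$$
which proves the lower bound.

For the upper bound, let $n':=n-\lceil C\rho\log^2n\rceil$, and let $\pi'$ be the marginal of $\pi$ on the first $n'$ bits. The pair $(n',\alpha)$ satisfies Assumption 5 with $\gamma/2$ in place of $\gamma$. Theorem 11 provides a network of width $n$ whose first $n'$ output units have a law $p'$ with $\mathrm{TV}(\pi',p')\le\exp(-(n')^{\gamma/22})$.

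Every logit is at most $\alpha(n+1)$ in absolute value, so $\min_up'(u)\ge e^{-n^3}$. Consequently,
$$\mathrm{KL}(\pi'\|p')\le\sum_{u:\,\pi'(u)>p'(u)}\big(\pi'(u)-p'(u)\big)\Big(1+\log\frac{\pi'(u)}{p'(u)}\Big)\le(1+n^3)\,\mathrm{TV}(\pi',p')=o(1).$$

Give the other $n-n'$ units of the last layer logit zero, so that they are uniform and independent of the rest. By the chain rule, the resulting output law $p$ satisfies $\mathrm{KL}(\pi\|p)\le(n-n')\log2+o(1)$. ∎
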